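# Learning Density Ratios across the Density Chasm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ratio of two probability densities is hard to learn when the distributions are far apart, a difficulty known as the density chasm. We determine how hard it is. For a log-ratio in a reproducing kernel Hilbert space (RKHS), we give a formula for the local minimax risk that holds for every bounded kernel, every pair of distributions and every pair of sample sizes. It is sharp up to factors polynomial in the norm of the log-ratio and in the logarithm of the sample size, apart from a parametric remainder. One polynomial-time estimator attains it at all pairs of distributions. We deduce sharp rates for heavy-tailed ratios. We also show that Sobolev kernels need about $e^{\mathrm{KL}}$ samples for concentrated distributions, whereas analytic kernels only need the two samples to overlap. For log-concave distributions in any dimension with polynomial log-ratio, logistic regression succeeds once the overlap is polynomially large. In a Gaussian example, the exact threshold is $\sqrt{\log m}+\sqrt{\log n}=\sqrt{\mathrm{KL}}$.

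## 1 Introduction

### 1.1 Problem

Let $P$ and $Q$ be equivalent probability measures on a space $\mathcal X$, with density ratio $\beta=\mathrm dP/\mathrm dQ$ and log-ratio $f=\log\beta$. We observe $m$ independent draws from $P$ and $n$ independent draws from $Q$. Both measures are unknown, and only $f$ is modeled. We measure the error of an estimate $\hat f$ by
$$\|\hat f-f\|_P^2=\int(\hat f-f)^2\,\mathrm dP .$$
In particular, this controls the error of $\int\hat f\,\mathrm dP$ as an approximation of the divergence $\mathrm{KL}(P\|Q)$.

Zellinger, Kindermann and Pereverzyev (2023) proved adaptive rates for kernel methods that minimize a regularized Bregman divergence. Their rates describe a fixed pair $(P,Q)$ with large, balanced samples. The separation of $P$ and $Q$ is hidden in the constants, in the required sample size and in the error measure.

In applications, this separation is often the main obstacle. When $\beta$ ranges over many orders of magnitude, a classifier can tell the samples apart while learning little about $f$. Rhodes, Xu and Gutmann (2020) called this the *density chasm*. We ask how large $m$ and $n$ must be for a given pair $(P,Q)$ and a given kernel, and whether one method needs no more than that.

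### 1.2 Results

The answer is expressed through the *overlap measure* and its total mass,
$$\mathrm d\mu=\min\{m\,\mathrm dP,\ n\,\mathrm dQ\},\qquad \omega=\mu(\mathcal X).$$
For an RKHS $\mathcal H$ with norm $\|\cdot\|$, define
$$\Psi=\sup_{j\ge1}\ \sup_{\substack{E\subset\mathcal H\\ \dim E=j}}\ \inf_{h\in E\setminus\{0\}}\ \frac{\|h\|_P^2}{\|h\|^2+\|h\|_\mu^2/j}, \tag{1}$$
where $E$ ranges over linear subspaces and $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$.

Our first and main result (Theorem 1) identifies $\Psi$ as the local minimax risk at $(P,Q)$. If $\|f\|\le R$, then a polynomial-time estimator that knows only the kernel and $R$ satisfies
$$\mathbb E\|\hat f-f\|_P^2\le \operatorname{poly}\big(R,\log(m+n)\big)\cdot\Psi .$$
Apart from a term of order $1/m+1/n$, no estimator has risk below a constant times $\Psi$ near $(P,Q)$. The ratio may be as large as $e^R$, and yet no exponential factor separates the two bounds. The estimator extends to unknown regularity (Theorem 3).

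Our second result evaluates $\Psi$. Corollary 1 gives sharp rates for ratios with polynomial tails. Corollary 2 shows that the sample size needed to cross the chasm can depend exponentially on the choice of kernel.

Our third result (Theorem 2) treats unbounded ratios in high dimension. For log-concave $P$ and $Q$ with a polynomial log-ratio, $\omega$ acts as the sample size of logistic regression, with dimension-free constants. For affine log-ratios, a corresponding lower bound holds within the log-concave class.

### 1.3 Related Work

The role of overlap in *parametric asymptotics* is classical. The harmonic mean of $mP$ and $nQ$, which is comparable to $\mu$, governs the optimal asymptotic variance for ratios of normalizing constants (Bennett, 1976; Meng and Wong, 1996) and for finite-dimensional ratio models (Qin, 1998). Those results fix $(P,Q)$ and let the samples grow. They do not say when the approximation becomes valid.

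Importance sampling needs about $e^{\mathrm{KL}}$ draws (Chatterjee and Diaconis, 2018). Related exponential barriers are known for distribution-free information bounds (McAllester and Stratos, 2020) and for Lipschitz ratio estimators (Kitazawa, 2025). Many methods try to avoid the chasm through intermediate distributions (Rhodes et al., 2020; Choi et al., 2022; see the survey of Chen et al., 2026). Nonparametric rates have been obtained for unbounded ratios under tail conditions (Xu, Yu and Huang, 2025) and for smooth ratios of rough densities (Holzmann and Meister, 2026). We know of no earlier matching bounds that hold at every pair of distributions and for every kernel.

For linear regression, the minimax risk over an ellipsoid has a variational description (Pathak, Wainwright and Xiao, 2024). Formula (1) is in the tradition of such results and of the width bounds of Donoho, Liu and MacGibbon (1990). The difficulty here is that the model is nonlinear. Logistic regression has a second-order bias in high dimension (Sur and Candès, 2019), and extrapolation from $\mu$ to $P$ can amplify it.

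To control this bias, we combine two known devices. One is Newton's method along a regularization path (Nesterov and Nemirovskii, 1994; Marteau-Ferey, Bach and Rudi, 2019). The other is pointwise balancing of Lepskii type (Lepski, Mammen and Spokoiny, 1997; Goldenshluger and Nemirovski, 1997). The new step is a bound in $L^4$ on the error of the resulting linearization point.

Theorem 2 uses the small-ball method of Mendelson (2015). It is related to the analysis of logistic regression by Chardon, Lerasle and Mourtada (2024), and to the transfer inequalities for polynomials of Kalavasis, Zadik and Zampetakis (2024).

## 2 Notation and Auxiliaries

### 2.1 The Overlap Measure

We write $N=m+n$ and $L=\log(eN)$. The symbols $c$, $C$ and $\lesssim$ involve absolute constants unless stated otherwise. Let $k$ be the kernel of $\mathcal H$ and $k_x=k(x,\cdot)$.

**Assumption 1 (kernel).** The kernel is measurable, $\mathcal H$ is separable, $k(x,x)\le1$, and the constant function $1$ lies in $\mathcal H$ with $\|1\|\le2$.

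The last condition can always be arranged by passing to $(1+k)/2$.

**Assumption 2 (model).** We have $f\in\mathcal H$ and $\|f\|\le R$, where $R\ge1$.

Let $\sigma(t)=1/(1+e^{-t})$ and put
$$\tau=\log(m/n),\qquad \eta=\sigma(f+\tau),\qquad w=\eta(1-\eta),\qquad \Lambda=mP+nQ .$$
Then, as measures,
$$mP=\eta\Lambda,\qquad nQ=(1-\eta)\Lambda,\qquad w\Lambda\le\mu\le2w\Lambda. \tag{2}$$
The self-concordance inequality $|\sigma''|\le\sigma'$ implies
$$\sigma'(s)\le e^{|s-t|}\sigma'(t),\qquad (\sigma(s)-\sigma(t))(s-t)\ge\frac{\sigma'(t)(s-t)^2}{1+|s-t|}. \tag{3}$$
Taking $h=1$ in (1) and using $\omega\le\min\{m,n\}$ gives
$$\Psi\ge\frac1{4+\omega}\ge\frac1{5\min\{m,n\}}. \tag{4}$$
Finally, $\kappa_1\ge\kappa_2\ge\dots$ are the eigenvalues of $T=\int k_x\otimes k_x\,\mathrm dP(x)$. Since $\operatorname{Tr}T\le1$, we have $\kappa_j\le1/j$.

### 2.2 Known Tools

**Lemma 1** (Bernstein inequalities; Pinelis, 1994; Minsker, 2017). *Let $v_1,\dots,v_\ell$ be i.i.d. in a separable Hilbert space, with $\|v_i\|\le1$. Put $\hat\Sigma=\sum_i v_i\otimes v_i$ and $\Sigma=\mathbb E\hat\Sigma$. Each of the following holds with probability at least $1-\delta$:*

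1. $\big\|\sum_i(v_i-\mathbb Ev_i)\big\|\lesssim\sqrt{\operatorname{Tr}\Sigma\cdot\log(2/\delta)}+\log(2/\delta)$.
2. $\Sigma\preccurlyeq2\hat\Sigma+C\log(2\ell/\delta)I$ *and* $\hat\Sigma\preccurlyeq2\Sigma+C\log(2\ell/\delta)I$.

**Lemma 2** (Assouad). *Let hypotheses with targets $f_s$ be indexed by $s\in\{-1,1\}^j$. Suppose that the data laws of neighboring indices are within total variation $1/2$. Suppose also that $\|f_s-f_{s'}\|_*^2\ge\zeta\operatorname{Ham}(s,s')$ for a seminorm $\|\cdot\|_*$ and the Hamming distance. Then every estimator satisfies $\|\hat f-f_s\|_*^2\ge\zeta j/32$ with probability at least $1/8$ under some $s$.*

Indeed, the index of the target nearest to $\hat f$ has expected Hamming error at least $j/4$ under some $s$ (Tsybakov, 2009, Theorem 2.12). That error is therefore at least $j/8$ with probability at least $1/8$, and the triangle inequality gives the claim.

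**Lemma 3** (Bourgain, 1991; Carbery and Wright, 2001). *For each $r\ge1$ there is $c_r\in(0,1]$ such that, for every log-concave probability density $\pi$ on $\mathbb R^d$ and every nonzero polynomial $h$ of degree at most $r$,*
$$\pi\big(|h|\ge c_r\|h\|_\pi\big)\ge\tfrac34,\qquad \int\exp\!\big(c_r(|h|/\|h\|_\pi)^{1/r}\big)\,\mathrm d\pi\le2 .$$

## 3 Error Rates under Weak Overlap

### 3.1 The Risk at Every Pair of Distributions

Let $\mathcal N(P,Q)$ be the set of pairs $(P',Q')$, with log-ratio $f'\in\mathcal H$, such that
$$\tfrac12P\le P'\le2P,\qquad \tfrac12Q\le Q'\le2Q,\qquad \|f'-f\|\le1 .$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $m,n\ge1$.*

*(a) The estimator of Subsection 4.1, which depends only on $k$, $R$ and the data, satisfies*
$$\mathbb E\|\hat f-f\|_P^2\le CR^{12}L^8\,\Psi .$$

*(b) Every estimator satisfies*
$$\sup_{(P',Q')\in\mathcal N(P,Q)}\mathbb E_{P',Q'}\|\hat f-f'\|_{P'}^2\ \ge\ c\,\Psi-C\Big(\frac1m+\frac1n\Big).$$

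On $\mathcal N(P,Q)$, the quantity (1) is at most $4\Psi$. Hence (a), used with radius $R+1$, also bounds the supremum in (b).

**Remark 1.** Suppose that $\beta$ is bounded above and below by constants and that $m=n$. Then $\mu\asymp nP$ and $\Psi\asymp\sup_j\min\{\kappa_j,j/n\}$. For $\kappa_j\asymp j^{-\alpha}$ this is $n^{-\alpha/(\alpha+1)}$, the rate of Zellinger et al. (2023) without additional regularity.

**Remark 2.** Part (b) covers methods that build intermediate distributions from the two samples. They can improve on $\Psi$ only through information about $P$ and $Q$ that excludes the alternatives in the proof. These alternatives differ from $P$ and $Q$ by smooth functions of elements of $\mathcal H$.

### 3.2 Ratios with Heavy Tails

**Corollary 1.** *Let Assumptions 1 and 2 hold. Suppose that $\kappa_j\le C_0j^{-\alpha}$ and $P(\beta>t)\le C_0t^{-\gamma}$ for all $j\ge1$ and $t>0$, where $\alpha\ge1$ and $\gamma>0$. Then*
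$$\mathbb E\|\hat f-f\|_P^2\lesssim R^{12}L^8\big(m^{-\frac{\alpha}{\alpha+1}}+n^{-\varrho}\big),\qquad
\varrho=\begin{cases}\dfrac{\gamma}{\gamma+1},&\gamma\le1,\\[2mm] \dfrac{\alpha\gamma}{\alpha\gamma+\alpha+\gamma-1},&\gamma\ge1.\end{cases}$$
*Conversely, if $C_0$, $R/L$ and $\min\{m,n\}$ are large enough, there is a kernel for which the minimax risk under these conditions is at least of order $m^{-\alpha/(\alpha+1)}+n^{-\varrho}$. The constants depend only on $\alpha$, $\gamma$ and $C_0$.*

For $R\asymp L$ the ratio can be polynomially large in the sample size, and the bounds match up to logarithms. Heavy tails affect only the contribution of the sample from $Q$. For $\gamma\le1$, a faster eigenvalue decay does not reduce that contribution.

### 3.3 Two Thresholds for the Chasm

Let $\mathcal X=[0,1]^d$. Let $U,V$ be continuous functions with minimum $0$ and $V-U\in\mathcal H$, and assume that $U$ has a unique minimizer $x_0$. For fixed $a,b>0$ and $K\to\infty$, consider
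$$\mathrm dP\propto e^{-KU}\mathrm dx,\qquad \mathrm dQ\propto e^{-KV}\mathrm dx,\qquad m=\lceil e^{aK}\rceil,\qquad n=\lceil e^{bK}\rceil .$$
Then $\mathrm{KL}(P\|Q)=KV(x_0)+o(K)$. Put $g^*=\max_x\min\{a-U(x),\,b-V(x)\}$.

We call the ratio *learnable* if the estimator of Theorem 1, with a suitable $R=O(K)$, has risk exponentially small in $K$. We call it *not learnable* if the local minimax risk stays bounded away from zero.

A kernel is *analytic* if the functions in the unit ball of $\mathcal H$ have uniformly bounded holomorphic extensions to a fixed complex neighborhood of $\mathcal X$. Sums of Gaussian and polynomial kernels are examples.

**Corollary 2.** *Let Assumption 1 hold.*

*(a) For an analytic kernel, the ratio is learnable if $g^*>0$ and not learnable if $g^*<0$.*

*(b) If $\mathcal H$ contains all smooth functions, as Sobolev spaces do, then the ratio is learnable if $b>V(x_0)$ and not learnable if $b<V(x_0)$.*

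In case (a), it suffices that the two samples meet somewhere. In case (b), the sample from $Q$ must reach the bulk of $P$, however large $a$ is.

### 3.4 Log-Concave Distributions in High Dimension

We now drop Assumptions 1 and 2. Put $\bar\mu=\mu/\omega$. For the samples $(x_i)$ from $P$ and $(x_i')$ from $Q$, consider the logistic loss
$$\mathcal L(g)=\sum_{i=1}^m\log\big(1+e^{-g(x_i)-\tau}\big)+\sum_{i=1}^n\log\big(1+e^{g(x_i')+\tau}\big).$$

**Theorem 2.** *Let $P$ and $Q$ be equivalent, with log-concave densities on $\mathbb R^d$.*

*(a) Let $f$ belong to a $D$-dimensional linear space of polynomials of degree at most $r$, and let $\delta\in(0,1)$. If $\omega\ge C_rD/\delta^2$, then with probability at least $1-\delta$ the loss $\mathcal L$ has a minimizer on this space, and every minimizer satisfies*
$$\|\hat f-f\|_{\bar\mu}^2\le\frac{C_rD}{\delta\omega},\qquad \|\hat f-f\|_P^2\le\big(1+\mathrm{KL}(P\|Q)\big)^{2r}\,\frac{C_rD}{\delta\omega}.$$
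*The constant $C_r$ depends only on $r$.*

*(b) Let $f$ be affine and $\omega\le\min\{m,n\}/4$. For every estimator there are log-concave $P'\le2P$ and $Q'\le2Q$, with affine log-ratio $f'$, under which*
$$\|\hat f-f'\|_{\bar\mu}^2\ge c\min\{1,d/\omega\}$$
*with probability at least $1/8$. The same statement holds for $\|\cdot\|_P^2$, with the bound divided by $(1+\log(m/\omega))^2$.*

**Remark 3.** The overlap may lie far in the tails of both distributions. Extrapolation is nevertheless cheap, because the minimum of two log-concave densities is log-concave. Concentration under $\bar\mu$ then limits the growth of a polynomial on the bulk of $P$.

## 4 Path Following with Pointwise Balancing

### 4.1 The Estimator when the Radius is Known

The method uses three absolute constants $\varepsilon\in(0,1/4]$, $C_\Gamma\ge1$ and $C_\lambda\ge1$, which are fixed in Subsection 6.2. Put
$$J=\Big\lceil\frac{2R}\varepsilon\log\frac{2N}\varepsilon\Big\rceil,\qquad \Gamma=C_\Gamma RL,\qquad \lambda_t=C_\lambda(RL)^6\Big(1+\frac\varepsilon R\Big)^{J-t},\qquad a_t=\frac\Gamma{\sqrt{\lambda_t}}$$
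for $t=0,\dots,J$. If $N<4J$, output $\hat f=0$.

**Step 1: splitting.** Set aside $\lceil m/2\rceil$ points from $P$. Let $\hat T$ be the average of $k_x\otimes k_x$ over these points, and write $\|h\|_\circ^2=\langle h,\hat Th\rangle$.

From the other points, form $J$ folds of $\ell=\lfloor N/(4J)\rfloor$ pairs $(x,y)$. For each pair, draw $y\sim\mathrm{Bernoulli}(m/N)$. Take as $x$ an unused point from $P$ if $y=1$ and from $Q$ if $y=0$. If the points run out, output $\hat f=0$.

**Step 2: following the path.** Start with $\tilde f_0=0$. For $t=1,\dots,J$, let $(x_i,y_i)$ be the pairs of fold $t$, and put $\tilde\eta_i=\sigma(\tilde f_{t-1}(x_i)+\tau)$ and $\tilde w_i=\tilde\eta_i(1-\tilde\eta_i)$. Take the Newton step
$$A_t=\sum_i\tilde w_i\,k_{x_i}\otimes k_{x_i}+\lambda_tI,\qquad g_t=A_t^{-1}\sum_i\big(\tilde w_i\tilde f_{t-1}(x_i)+y_i-\tilde\eta_i\big)k_{x_i}. \tag{5}$$
Then move the linearization point as little as possible:
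$$\tilde f_t(x)=\text{the point of }[g_t(x)-a_t,\ g_t(x)+a_t]\text{ nearest to }\tilde f_{t-1}(x). \tag{6}$$
The function $\tilde f_t$ need not lie in $\mathcal H$. Rule (6) keeps the older and less noisy value wherever the new estimate does not contradict it.

**Step 3: cutting off.** Let $\Pi_l$ be the spectral projection of $A_J$ for $[2^l,2^{l+1})$. Let $\theta_{l,1}\ge\theta_{l,2}\ge\dots$ be the eigenvalues of $\Pi_l\hat T\Pi_l$, padded with zeros. Let $\Pi_l'$ project onto its first $2^l$ eigenvectors, omitting those with eigenvalue zero. Define
$$\bar f=\sum_{l\ge0}\Pi_l'g_J,\qquad \hat\Psi=\max_l\max_{j\le2^l}\ j\,2^{-l}\theta_{l,j}.$$
Output the minimizer $\hat f$ of $\|g-\bar f\|_\circ$ over $\|g\|\le R$ that has least norm.

The computation consists of $J\le N$ weighted kernel ridge regressions, eigendecompositions of matrices of size at most $N$, and one least-squares problem over a ball.

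By Chebyshev's inequality, the points run out with probability at most $4/m+4/n$. We therefore analyze the method with both samples continued indefinitely, and account for this event afterwards. The pairs are then i.i.d., with $x\sim\Lambda/N$ and $\mathbb P(y=1\mid x)=\eta(x)$. Let $\mathcal F$ be generated by the points set aside and by all pairs, except for the labels of fold $J$.

**Proposition 1.** *Let Assumptions 1 and 2 hold and $N\ge4J$. On an event in $\mathcal F$ of probability at least $1-C/N$,*
$$\mathbb E\big[\|\bar f-f\|_\circ^2\mid\mathcal F\big]\le C_*R^9L^7\hat\Psi,\qquad \hat\Psi\lesssim R^3L\Psi, \tag{7}$$
*with an absolute constant $C_*$, and*
$$\|h\|_P^2\le2\|h\|_\circ^2+\frac{CL}m\|h\|^2\quad\text{for all }h\in\mathcal H. \tag{8}$$

### 4.2 The Estimator when the Regularity is Unknown

The first bound in (7) is computable from the data, so Lepskii's principle applies. Let $B_1\subset\dots\subset B_M$ be centered balls of radii $R_i\ge1$ in spaces $\mathcal H_i$ that satisfy Assumption 1, for example a Sobolev scale. Run the method for each ball, setting aside the same points, and put
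$$\mathcal C_i=\big\{g\in B_i:\ \|g-\bar f_i\|_\circ^2\le C_*M\delta^{-1}R_i^9L^7\hat\Psi_i\big\}.$$
If run $i$ stops early, put $\mathcal C_i=B_i$. Choose the smallest $i$ for which $\bigcap_{i'\ge i}\mathcal C_{i'}$ is nonempty, and let $\hat f$ be any element of this intersection. If there is no such $i$, put $\hat f=0$.

**Theorem 3.** *With probability at least $1-\delta-CM/\min\{m,n\}$,*
$$\|\hat f-f\|_P^2\le CM\delta^{-1}L^8\min_{i:\,f\in B_i}R_i^{12}\,\Psi_i ,$$
*where $\Psi_i$ is the quantity (1) for $\mathcal H_i$.*

## 5 A Gaussian Example

Let $P=\mathrm N(v,I_d)$ and $Q=\mathrm N(0,I_d)$, and put $K=\mathrm{KL}(P\|Q)=|v|^2/2$. The learner knows only that both distributions are log-concave and that $f$ is affine.

Take $m=\lceil e^{aK}\rceil$ and $n=\lceil e^{bK}\rceil$ with $a,b\in(0,1)$, and let $d=e^{o(K)}$. The log-ratio has law $\mathrm N(K,2K)$ under $P$ and $\mathrm N(-K,2K)$ under $Q$. Hence
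$$\omega=mP(f+\tau<0)+nQ(f+\tau>0)=\exp\Big(K\Big[a-\frac{(1+a-b)^2}4\Big]+o(K)\Big).$$
The exponent is positive exactly when $\sqrt a+\sqrt b>1$. In that case, Theorem 2(a) shows that logistic regression has exponentially small error with probability tending to one.

If $\sqrt a+\sqrt b<1$, then $\omega\to0$. For any $t>0$, reweight $P$ by $e^{t\min\{f+\tau,0\}}$ and $Q$ by $e^{-t\max\{f+\tau,0\}}$. The new pair is log-concave and has log-ratio $(1+t)f$ plus a constant. The two measures move in total variation by at most $P(f+\tau<0)$ and $Q(f+\tau>0)$, so the law of the data moves by at most $\omega$. Since $t$ is arbitrary, no error bound is possible.

The threshold is therefore
$$\sqrt{\log m}+\sqrt{\log n}=\sqrt{\mathrm{KL}(P\|Q)} .$$
For $m=n$, it is $e^{K/4}$, the fourth root of the sample size required by importance sampling.

## 6 Verification of Details

### 6.1 The Regularization Path

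Let $\nu=\ell\Lambda/N$ be the mean measure of the inputs of one fold. Note that $\ell/N\ge1/(8J)$. Let $f_t$ minimize
$$\int\big(\log(1+e^{g+\tau})-\eta g\big)\,\mathrm d\nu+\frac{\lambda_t}2\|g\|^2$$
over $g\in\mathcal H$. Put
$$\eta_t=\sigma(f_t+\tau),\qquad w_t=\eta_t(1-\eta_t),\qquad |h|_t^2=\int h^2w_t\,\mathrm d\nu+\lambda_t\|h\|^2 ,$$
and let $\varphi_t=|\eta-\eta_t|\,\mathbf 1\{|f-f_t|>1\}$.

**Lemma 4.** *For $0\le t\le J$,*
$$\int(\eta-\eta_t)^2\mathrm d\nu\le\lambda_tR^2,\quad \int\varphi_t\,\mathrm d\nu\le\lambda_tR^2,\quad w\le3w_t+\varphi_t,\quad |f-f_t|_t^2\lesssim\lambda_tR^3. \tag{9}$$
*Moreover $|f_0|_0\le\varepsilon\sqrt{\lambda_0}$. For $t\ge1$, the increment $\Delta_t=f_t-f_{t-1}$ satisfies $\|\Delta_t\|\le\varepsilon$ and $|\Delta_t|_t\le2\varepsilon\sqrt{\lambda_t}$.*

*Proof.* The minimizer satisfies
$$\lambda_tf_t=\int(\eta-\eta_t)(x)\,k_x\,\mathrm d\nu(x). \tag{10}$$
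Taking the inner product with $f-f_t$ gives
$$0\le\int(\eta-\eta_t)(f-f_t)\,\mathrm d\nu=\lambda_t\langle f_t,f-f_t\rangle .$$
So $\|f_t\|\le R$, and the integral is at most $\lambda_tR^2$. This gives the first two bounds in (9) and, by (3), the fourth. For the third, use (3) where $|f-f_t|\le1$, and use $|w-w_t|\le|\eta-\eta_t|$ elsewhere.

The choice of $J$ gives $\lambda_0\ge2N/\varepsilon$. By (10), $\|f_0\|\le N/\lambda_0\le\varepsilon/2$. Thus $|f_0|_0^2\le2\lambda_0\|f_0\|^2\le\varepsilon^2\lambda_0$.

Finally, subtract (10) at $t-1$ from (10) at $t$ and take the inner product with $\Delta_t$:
$$\lambda_t\|\Delta_t\|^2+\int(\eta_t-\eta_{t-1})\Delta_t\,\mathrm d\nu=\frac{\varepsilon\lambda_t}R\langle f_{t-1},\Delta_t\rangle\le\varepsilon\lambda_t\|\Delta_t\| .$$
Both terms on the left are nonnegative, so $\|\Delta_t\|\le\varepsilon$. Then (3) gives $|\Delta_t|_t^2\le2\varepsilon^2\lambda_t$. ∎

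### 6.2 Tracking the Path

In this subsection, implied constants do not depend on $\varepsilon$, $C_\Gamma$ or $C_\lambda$. We fix $C_\Gamma$ large and $\varepsilon$ small, as required below. We then take $C_\lambda$ so large that
$$\varepsilon^4\lambda_J\ge(J^4+\Gamma^2)\Gamma^2. \tag{11}$$
This is possible because $J$ and $\Gamma$ are of order $RL$. In particular, $a_t\le1/4$, $a_t^2\sqrt{\lambda_t}\le1$ and $R^2L^2\le\varepsilon^4\lambda_t$ for all $t$.

**Lemma 5.** *On an event in $\mathcal F$ of probability at least $1-C/N$, we have $|h|_J^2\asymp\langle h,A_Jh\rangle$ for all $h\in\mathcal H$, and*
$$g_J=f_J+b_J+z_J,\qquad \langle b_J,A_Jb_J\rangle\lesssim\lambda_J,\qquad \mathbb E[z_J\otimes z_J\mid\mathcal F]\preccurlyeq CR^2A_J^{-1},$$
*where $b_J$ is $\mathcal F$-measurable.*

*Proof.* We construct a set $\mathcal X_t$, an element $b_t\in\mathcal H$ and a function $p_t$ that vanishes off $\mathcal X_t$. All three depend only on folds $1,\dots,t$. Outside events of small probability, they satisfy
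$$\begin{gathered}\tilde f_t=f_t+b_t+p_t\ \text{ on }\mathcal X_t,\qquad |b_t|_t\le\varepsilon\sqrt{\lambda_t},\qquad \sup|p_t|\le2a_t,\\ M_t:=\Big(\int p_t^4w_t\,\mathrm d\nu\Big)^{1/4}\le Ct\sqrt\Gamma .\end{gathered} \tag{12}$$
By Lemma 4, this holds at $t=0$ with $\mathcal X_0=\mathcal X$, $b_0=-f_0$ and $p_0=0$. Assume that it holds at $t-1$.

*The linearization error.* Put $h_t=b_{t-1}-\Delta_t$. Since $\|\Delta_t\|\le\varepsilon$, the weights $w_t$ and $w_{t-1}$ agree up to a factor $e^\varepsilon$. Lemma 4 and (12) give
$$\|h_t\|\le2\varepsilon,\qquad |h_t|_t\le4\varepsilon\sqrt{\lambda_t}.$$
More precisely, $w_t\le(1+2|\Delta_t|)w_{t-1}$ pointwise. By the Cauchy–Schwarz inequality,
$$\int p_{t-1}^4w_t\,\mathrm d\nu\le M_{t-1}^4+8a_t^2M_{t-1}^2\Big(\int\Delta_t^2w_{t-1}\mathrm d\nu\Big)^{1/2}\le M_{t-1}^4+CM_{t-1}^2. \tag{13}$$
Let $q=h_t+p_{t-1}$, which equals $\tilde f_{t-1}-f_t$ on $\mathcal X_{t-1}$. Then $\sup|q|\le1$, and (11) gives
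$$\int q^4w_t\,\mathrm d\nu\lesssim J^4\Gamma^2+\|h_t\|^2|h_t|_t^2\lesssim\varepsilon^4\lambda_t. \tag{14}$$

*The inputs of fold $t$.* These are independent of $q$. Define
$$v=\sum_i(\eta-\eta_t)(x_i)k_{x_i}-\lambda_tf_t ,$$
which is centered by (10). By Lemma 1, (9) and (14), the following hold with conditional probability at least $1-CN^{-3}$:
$$\begin{gathered}|h|_t^2\asymp\sum_iw_t(x_i)h(x_i)^2+\lambda_t\|h\|^2\quad\text{for all }h\in\mathcal H,\\ \sum_i(w_tq^4)(x_i)\lesssim\varepsilon^4\lambda_t,\qquad \sum_i\varphi_t(x_i)\lesssim\lambda_tR^2,\qquad \|v\|^2\lesssim\lambda_tR^2L^2 .\end{gathered} \tag{15}$$
Assume also that all inputs of the fold lie in $\mathcal X_{t-1}$. The probability of this is handled at the end. Then $\tilde w_i\asymp w_t(x_i)$ by (3), and so $|h|_t^2\asymp\langle h,A_th\rangle$.

*The Newton step.* Put
$$r_i=\tilde w_iq(x_i)+\eta_t(x_i)-\tilde\eta_i,\qquad \xi=\sum_i(y_i-\eta(x_i))k_{x_i}.$$
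Rearranging (5) gives the exact identity
$$g_t=f_t+b_t+z_t,\qquad b_t:=A_t^{-1}\Big(v+\sum_ir_ik_{x_i}\Big),\qquad z_t:=A_t^{-1}\xi .$$
By Taylor's formula and (3), $|r_i|\lesssim\tilde w_iq(x_i)^2$. For every $h\in\mathcal H$, the Cauchy–Schwarz inequality gives $\big(\sum_ir_ih(x_i)\big)^2\le\langle h,A_th\rangle\sum_ir_i^2/\tilde w_i$. Therefore
$$\langle b_t,A_tb_t\rangle\le\frac{2\|v\|^2}{\lambda_t}+2\sum_i\frac{r_i^2}{\tilde w_i}\lesssim\varepsilon^4\lambda_t .$$
It follows that $|b_t|_t\le C\varepsilon^2\sqrt{\lambda_t}$. We choose $\varepsilon$ so that $C\varepsilon\le1$, which gives the bound on $b_t$ in (12).

*The label noise.* Condition on the earlier folds and on the inputs of fold $t$. By (9) and (15), the centered vector $\xi$ has covariance
$$\sum_iw(x_i)\,k_{x_i}\otimes k_{x_i}\preccurlyeq CR^2A_t .$$
So $z_t$ has covariance at most $CR^2A_t^{-1}$.

For fixed $x$, the value $z_t(x)$ is a sum of independent centered terms. Each is bounded by $1/\lambda_t$, and their total variance is at most $CR^2/\lambda_t$. For large $C_\Gamma$, the scalar Bernstein inequality gives
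$$\mathbb P\big(|z_t(x)|>a_t\big)\le N^{-3}. \tag{16}$$
Define $\mathcal X_t=\{x\in\mathcal X_{t-1}:|z_t(x)|\le a_t\}$.

*The balancing step.* On $\mathcal X_t$, the interval in (6) contains $f_t+b_t$. Projection onto the interval cannot increase the distance to this point. Hence $p_t:=(\tilde f_t-f_t-b_t)\mathbf 1_{\mathcal X_t}$ satisfies, pointwise,
$$|p_t|\le\min\{|q-b_t|,2a_t\}\le|p_{t-1}|+\min\{|h_t-b_t|,2a_t\}.$$
For the last term,
$$\int\min\{|h_t-b_t|,2a_t\}^4w_t\,\mathrm d\nu\le4a_t^2\,|h_t-b_t|_t^2\le100\,\varepsilon^2\Gamma^2 .$$
The factor $\lambda_t$ has canceled. Minkowski's inequality and (13) now give $M_t\le M_{t-1}+C\sqrt\Gamma$. This proves (12) at step $t$.

*The failure probability.* The events (15) fail with total probability at most $CJN^{-3}$. An input of a later fold is independent of $z_t$, so by (16) it is removed at step $t$ with probability at most $N^{-3}$. There are at most $N$ inputs and $J\le N$ steps. The total failure probability is thus at most $C/N$.

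The conclusions of the lemma do not require the balancing step at $t=J$. The event on which they hold is therefore in $\mathcal F$. ∎

### 6.3 The Upper Bounds

*Proof of Proposition 1.* Intersect the event of Lemma 5 with the event
$$T\preccurlyeq2\hat T+\frac{CL}mI,\qquad \hat T\preccurlyeq2T+\frac{CL}mI ,$$
which has probability at least $1-1/N$ by Lemma 1. This gives (8).

Write $A=A_J$. By (2), (9) and Lemma 5,
$$\|h\|_\mu^2\lesssim J\int h^2w\,\mathrm d\nu\lesssim JR^2|h|_J^2\lesssim JR^2\langle h,Ah\rangle. \tag{17}$$
Let $j\le2^l$ with $\theta_{l,j}>0$, and let $E$ be the span of the first $j$ eigenvectors of $\Pi_l\hat T\Pi_l$. By (1), $E$ contains a unit vector $h$ with $\|h\|_P^2\le\Psi(1+\|h\|_\mu^2/j)$. Since $\langle h,Ah\rangle\le2^{l+1}$, (17) and (4) give
$$\theta_{l,j}\le\|h\|_\circ^2\lesssim JR^2\Psi\,\frac{2^l}j+\frac Lm\lesssim R^3L\Psi\,\frac{2^l}j .$$
This is the second bound in (7).

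For the first bound, write $g_J=f+b+z_J$ with $b=b_J+f_J-f$. By Lemma 5 and (9), $\langle b,Ab\rangle\lesssim R^3\lambda_J$. We have
$$\bar f-f=\sum_l\big[-(\Pi_l-\Pi_l')f+\Pi_l'b+\Pi_l'z_J\big].$$
The definition of $\hat\Psi$ bounds the three terms:
$$\begin{aligned}\|(\Pi_l-\Pi_l')f\|_\circ^2&\le\theta_{l,2^l}\|\Pi_lf\|^2\le\hat\Psi\|\Pi_lf\|^2,\\ \|\Pi_l'b\|_\circ^2&\le\theta_{l,1}\|\Pi_lb\|^2\le\hat\Psi\langle\Pi_lb,A\Pi_lb\rangle,\\ \mathbb E\big[\|\Pi_l'z_J\|_\circ^2\mid\mathcal F\big]&\lesssim R^22^{-l}\sum_{j\le\min\{2^l,m\}}\theta_{l,j}\lesssim R^2L\hat\Psi .\end{aligned}$$
The spectrum of $A$ lies in $[\lambda_J,\lambda_J+N]$, so only $O(L)$ projections $\Pi_l$ are nonzero. The Cauchy–Schwarz inequality over $l$ gives
$$\mathbb E\big[\|\bar f-f\|_\circ^2\mid\mathcal F\big]\lesssim L\hat\Psi\,(R^2+R^3\lambda_J+R^2L^2)\lesssim R^9L^7\hat\Psi .\qquad∎$$

*Proof of Theorem 1(a).* The loss never exceeds $4R^2$. If $N<4J$, the claim follows from (4).

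Otherwise, $f$ lies in the convex set onto which $\bar f$ is projected, so $\|\hat f-f\|_\circ\le\|\bar f-f\|_\circ$. By (7) and (8), the event of Proposition 1 contributes at most $CR^{12}L^8\Psi+CR^2L/m$ to the risk. Its complement, together with the event that the points run out, contributes at most $CR^2/\min\{m,n\}$. Both remainders are absorbed by (4). ∎

*Proof of Theorem 3.* Consider the indices $i$ with $f\in B_i$. They form a final segment of $\{1,\dots,M\}$. By Proposition 1, Markov's inequality and a union bound, the following holds with the stated probability. For all these indices we have $f\in\mathcal C_i$, and, unless $N<4J_i$, the points do not run out and (7) and (8) hold.

On this event, $\hat f\in\mathcal C_i$ for each such $i$. If $N\ge4J_i$, then $\|\hat f-f\|_\circ^2\lesssim M\delta^{-1}R_i^{12}L^8\Psi_i$ and $\|\hat f-f\|_{\mathcal H_i}\le2R_i$, so (8) and (4) give the claim. If $N<4J_i$, the trivial bound $4R_i^2$ and (4) suffice. ∎

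### 6.4 The Lower Bound

*Proof of Theorem 1(b).* For $h\in\mathcal H$ with $\|h\|\le1/5$, define
$$\mathrm dP_h\propto e^{(1-\eta)h}\,\mathrm dP,\qquad \mathrm dQ_h\propto e^{-\eta h}\,\mathrm dQ .$$
The log-ratio is $f+h+c_h$, with a constant $|c_h|\le2/5$. The two densities lie in $[e^{-2/5},e^{2/5}]$, and $\|h+c_h\|\le1$. So $(P_h,Q_h)\in\mathcal N(P,Q)$. Since $P_h\ge P/2$, it suffices to bound the error in $\|\cdot\|_P$.

The divergence between two exponential tilts is at most half the largest variance of the difference of their exponents along the segment that joins them. Hence, by (2),
$$m\,\mathrm{KL}(P_h\|P_g)+n\,\mathrm{KL}(Q_h\|Q_g)\le\int(h-g)^2\big[\eta(1-\eta)^2+(1-\eta)\eta^2\big]\mathrm d\Lambda\le\|h-g\|_\mu^2. \tag{18}$$
Choose $j$ and $E$ in (1) such that $\|h\|_P^2\ge\frac12\Psi\,[h]^2$ on $E$, where $[h]^2=\|h\|^2+\|h\|_\mu^2/j$.

Suppose first that $j\ge2$. Choose $e_1,\dots,e_{j-1}\in E$, orthonormal for $[\cdot]$, with $\int e_i\,\mathrm dP=0$. Put $h_s=\sum_is_ie_i/(5\sqrt j)$ for $s\in\{-1,1\}^{j-1}$. For neighboring indices, (18) is at most $4/25$, so the total variation is below $1/2$ by Pinsker's inequality. Since each $h_s$ is centered under $P$, the log-ratios $f_s$ satisfy
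$$\|f_s-f_{s'}\|_P^2\ge\|h_s-h_{s'}\|_P^2\ge\frac{2\Psi}{25j}\operatorname{Ham}(s,s').$$
Lemma 2 gives a risk of at least $c\Psi$.

If $j=1$, take $h\in E$ with $[h]=1/5$ and compare $(P_h,Q_h)$ with $(P,Q)$. Again the total variation is below $1/2$. Moreover,
$$|c_h|\lesssim\|(1-\eta)h\|_P+\|\eta h\|_Q\le(m^{-1/2}+n^{-1/2})\|h\|_\mu .$$
Thus $\|h+c_h\|_P^2\ge\Psi/100-C(1/m+1/n)$, and Lemma 2 with two hypotheses completes the proof. ∎

### 6.5 Evaluation of the Risk Formula

Both corollaries use the bound
$$\Psi\le\sup_{j\ge1}\min\Big\{\kappa_j,\ \inf_{t>0}\Big(\frac jm+\frac{jt}n+\frac{P(\beta>t)}j\Big)\Big\}. \tag{19}$$
To prove it, let $\dim E=j$. The min-max principle bounds the infimum in (1) by $\kappa_j$. Next, the operator $\int_{\beta>t}k_x\otimes k_x\,\mathrm dP$ has trace at most $P(\beta>t)$. So $E$ contains a unit vector $h$ with $\int_{\beta>t}h^2\,\mathrm dP\le P(\beta>t)/j$. On $\{\beta\le t\}$ we have $\mathrm dP\le(1/m+t/n)\,\mathrm d\mu$. Inserting $h$ in (1) gives (19).

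*Proof of Corollary 1.* With $t=(n/j^2)^{1/(1+\gamma)}$, (19) gives
$$\Psi\lesssim\sup_j\min\{j^{-\alpha},j/m\}+\sup_j\min\big\{j^{-\alpha},\,n^{-\frac\gamma{\gamma+1}}j^{\frac{\gamma-1}{\gamma+1}}\big\}\lesssim m^{-\frac\alpha{\alpha+1}}+n^{-\varrho}.$$
Theorem 1(a) gives the upper bound.

For the converse, let $S=\{1,\dots,j\}$, $\mathcal X=S\cup\{0\}$ and
$$k(x,x')=\tfrac13\big(1+\mathbf 1_S(x)\mathbf 1_S(x')+\mathbf 1\{x=x'\in S\}\big).$$
Let $P$ and $Q$ put masses $p$ and $p/t$ uniformly on $S$, and the rest at $0$. Here $t\ge1$ and $p=\frac12\min\{j^{1-\alpha},t^{-\gamma}\}$.

Then $\|f\|\lesssim1+\log t$, and the tail condition holds with constant $1$. Also $\kappa_i\le p/(3j)$ for $i\ge3$, and $\kappa_i=0$ for $i>j+1$, so $\kappa_i\le2^\alpha i^{-\alpha}$. With larger constants, these conditions hold throughout $\mathcal N(P,Q)$.

In (1), take for $E$ the functions supported on $S$. They satisfy $\|h\|^2\le3\sum_xh(x)^2$, and therefore
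$$\Psi\gtrsim\min\big\{p/j,\ j\max\{1/m,t/n\}\big\}.$$
We use three choices of parameters:

- $t=1$ and $j=\lceil m^{1/(\alpha+1)}\rceil$ give $\Psi\gtrsim m^{-\alpha/(\alpha+1)}$.
- For $\gamma\le1$, the values $j=1$ and $t=n^{1/(1+\gamma)}$ give $\Psi\gtrsim n^{-\varrho}$.
- For $\gamma\ge1$, the values $j=\lceil n^{\varrho/\alpha}\rceil$ and $t=j^{(\alpha-1)/\gamma}$ give $\Psi\gtrsim n^{-\varrho}$.

In each case $\log t\lesssim L$. Apply Theorem 1(b) to the choice with the larger bound. Both exponents are below $1$, so the term $1/m+1/n$ is negligible. ∎

*Proof of Corollary 2.* By continuity, both normalizing constants are $e^{o(K)}$. Thus $\|f\|=O(K)$ and $L=O(K)$. The density of $\mu$ is
$$\exp\big(K\min\{a-U,b-V\}+o(K)\big),$$
uniformly on $\mathcal X$. By Theorem 1, it suffices to decide whether $\Psi$ is exponentially small or bounded below.

(a) If $g^*<0$, then $\omega\to0$, and (4) bounds $\Psi$ below.

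If $g^*>0$, the density of $\mu$ is at least $e^{g^*K/2}$ on a fixed ball $O\subset\mathcal X$, for large $K$. Propagation of smallness for analytic functions (Vessella, 1999) gives $C<\infty$ and $\vartheta\in(0,1)$, depending only on $O$ and the kernel, such that
$$\sup_{\mathcal X}h^2\le C\Big(\int_Oh^2\,\mathrm dx\Big)^{\vartheta}\qquad\text{whenever }\|h\|\le1 .$$
For a unit vector $h$, put $s=\int_Oh^2\,\mathrm dx$. The quotient in (1) is at most
$$\frac{Cs^\vartheta}{1+e^{g^*K/2}s/j}\le C\big(je^{-g^*K/2}\big)^\vartheta .$$
Its infimum over $E$ is also at most $\kappa_j\le1/j$. The smaller of the two bounds is exponentially small, uniformly in $j$.

(b) If $b<V(x_0)$, take a fixed smooth $h$ with $h(x_0)=1$ and compact support in $\{V>b\}$. Then $\|h\|_P\to1$ and $\|h\|_\mu\to0$, so $\Psi$ is bounded below.

If $b>V(x_0)$, take $t=e^{b'K}$ with $V(x_0)<b'<b$. For large $K$, we have $\beta\le t$ on a fixed neighborhood of $x_0$. Hence $P(\beta>t)$, $t/n$ and $1/m$ are all exponentially small. By (19) and $\kappa_j\le1/j$, so is $\Psi$. ∎

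### 6.6 Log-Concave Distributions

In this subsection, constants may depend on $r$.

**Lemma 6.** *For log-concave probability densities $\pi,\pi'$ and a polynomial $h$ of degree at most $r$,*
$$\|h\|_{\pi'}\lesssim\big(1+\mathrm{KL}(\pi'\|\pi)\big)^r\|h\|_\pi .$$

*Proof.* Let $\|h\|_\pi=1$. Apply the first part of Lemma 3 to $\pi'$. Then apply the Donsker–Varadhan inequality and the second part of Lemma 3 to $\pi$:
$$\tfrac34c_r\big(c_r\|h\|_{\pi'}\big)^{1/r}\le\int c_r|h|^{1/r}\,\mathrm d\pi'\le\mathrm{KL}(\pi'\|\pi)+\log2 .\qquad∎$$

The measure $\bar\mu$ is log-concave, since a minimum of concave functions is concave. Using $\omega\le\min\{m,n\}$ and $\int f_-\,\mathrm dP\le1$, we find
$$\mathrm{KL}(P\|\bar\mu)=\int\max\Big\{\log\frac\omega m,\ f+\log\frac\omega n\Big\}\mathrm dP\le\int f_+\,\mathrm dP\le\mathrm{KL}(P\|Q)+1 .$$
Also $\bar\mu\le(m/\omega)P$, so $\mathrm{KL}(\bar\mu\|P)\le\log(m/\omega)$. Lemma 6 yields
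$$\|h\|_P\lesssim\big(1+\mathrm{KL}(P\|Q)\big)^r\|h\|_{\bar\mu},\qquad \|h\|_{\bar\mu}\lesssim\big(1+\log(m/\omega)\big)^r\|h\|_P. \tag{20}$$

*Proof of Theorem 2(a).* Let $h$ range over the given space of polynomials, and let $\sum_x$ denote summation over both samples. Taylor's formula and (3) give
$$\mathcal L(f+h)-\mathcal L(f)\ge-G(h)+\frac13\sum_xw(x)\min\{h(x)^2,|h(x)|\}, \tag{21}$$
where
$$G(h)=\sum_{i\le m}\big((1-\eta)h\big)(x_i)-\sum_{i\le n}(\eta h)(x_i').$$
By (2), $G(h)$ is centered, with variance at most $\omega\|h\|_{\bar\mu}^2$. Summing over an orthonormal basis gives
$$\mathbb E\sup_{\|h\|_{\bar\mu}=1}G(h)^2\le\omega D .$$

For $h\ne0$, put $W(h)=\sum_xw(x)\mathbf 1\{|h(x)|\ge c_r\|h\|_{\bar\mu}\}$. Lemma 3 and (2) give $\mathbb EW(h)\ge\omega/4$. The sets $\{|h|\ge t\}$ form a class of VC dimension $O(D)$. Symmetrization and Dudley's entropy bound for VC classes (van der Vaart and Wellner, 1996) therefore give
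$$\mathbb E\sup_h|W(h)-\mathbb EW(h)|\lesssim\mathbb E\Big(D\sum_xw(x)^2\Big)^{1/2}\le\sqrt{D\omega}.$$

Let $\omega\ge C_rD/\delta^2$ with $C_r$ large. By Markov's inequality, with probability at least $1-\delta$, every $h\ne0$ satisfies
$$G(h)\le\sqrt{2\omega D/\delta}\;\|h\|_{\bar\mu},\qquad W(h)\ge\omega/8 .$$
For $\|h\|_{\bar\mu}=\rho\le1$, the right side of (21) is then at least
$$c_r^2\rho^2\omega/24-\rho\sqrt{2\omega D/\delta}.$$
This is positive for $\rho=48c_r^{-2}\sqrt{D/(\delta\omega)}$, and this value of $\rho$ is at most $1$. By convexity, $\mathcal L$ attains its minimum, and all minimizers lie within distance $\rho$ of $f$. The bound in $\|\cdot\|_P$ follows from (20). ∎

*Proof of Theorem 2(b).* Let $e_1,\dots,e_d$ be affine functions that are centered and orthonormal in $L^2(\bar\mu)$. Put $u=f+\tau$ and $\rho=\min\{1,\sqrt{d/\omega}\}$. For $s\in\{-1,1\}^d$ and a small constant $c_0\le c_1/2$, define
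$$e_s=d^{-1/2}\sum_is_ie_i,\qquad g_s=\rho\,(u+c_0e_s),$$
$$\mathrm dP_s\propto e^{\min\{g_s,0\}}\,\mathrm dP,\qquad \mathrm dQ_s\propto e^{-\max\{g_s,0\}}\,\mathrm dQ .$$
Both exponents are concave, so $P_s$ and $Q_s$ are log-concave. Their log-ratio $f_s$ is $f+g_s$ plus a constant, and hence affine.

By (2), $mP=e^{u_+}\mu$ and $nQ=e^{u_-}\mu$. On $\{g_s<0\}$ we have $u_+\le c_0|e_s|$. Lemma 3 gives
$$mP(g_s<0)\le\int e^{c_0|e_s|}\,\mathrm d\mu\le2\omega\le m/2 .$$
So the normalizing constant of $P_s$ is at least $1/2$, and $P_s\le2P$. The same argument applies to $Q_s$.

Let $s$ and $s'$ differ only in coordinate $i$. The unnormalized densities of $P_s$ and $P_{s'}$ with respect to $P$ agree unless $\min\{g_s,g_{s'}\}<0$. Their square roots differ by at most $|g_s-g_{s'}|/2$. Normalization increases the Hellinger distance $d_{\mathrm H}$ by at most a constant factor. By the Cauchy–Schwarz inequality and Lemma 3,
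$$m\,d_{\mathrm H}^2(P_s,P_{s'})\lesssim\frac{c_0^2\rho^2}d\int e_i^2\,e^{c_0\max\{|e_s|,|e_{s'}|\}}\,\mathrm d\mu\lesssim\frac{c_0^2\rho^2\omega}d\le c_0^2 .$$
The same bound holds for $n\,d_{\mathrm H}^2(Q_s,Q_{s'})$. The squared Hellinger distance is subadditive over products. For small $c_0$, the data laws of neighboring indices are therefore within total variation $1/2$.

Since the $e_i$ are centered,
$$\|f_s-f_{s'}\|_{\bar\mu}^2\ge\frac{4c_0^2\rho^2}d\operatorname{Ham}(s,s')$$
for all $s,s'$. Lemma 2 gives the first claim. The second follows in the same way after applying (20) to the affine functions $f_s-f_{s'}$. ∎

## 7 Conclusion and Future Work

For a log-ratio in an RKHS, the difficulty of density ratio estimation is governed by the overlap measure $\min\{mP,nQ\}$ and by how well the kernel extrapolates from it. Formula (1) describes this at every pair of distributions, and a path-following estimator with pointwise balancing attains it. For analytic kernels and for log-concave models, exponentially fewer than $e^{\mathrm{KL}}$ samples can suffice.

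Three questions remain open. The factor $R^{12}L^8$ is not optimized, and the estimator's constants are not intended for practice. It would be useful to know the best factor and whether sample splitting can be avoided. Our results also assume a correct model, and extrapolation may be sensitive to misspecification. Finally, Bregman divergences that penalize errors in $f$ exponentially may require a different risk formula.
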